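# A SHORT PROOF OF LAGNOUX'S CONFIDENCE BOUND FOR RARE EVENT SPLITTING

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of Lagnoux's exponential confidence bound for the splitting estimator of a small probability. The setting is her Bernoulli model, with an integer splitting number $R\ge2$, transition probabilities $1/R$, and at least two thresholds. Both tails follow, with the original exponents, from one elementary lemma on iterated generating functions. We also rederive the variance and, for real-valued sampling numbers and under stated conditions on the cost, the optimal parameters.

## 1. INTRODUCTION

Direct simulation of an event of probability $P$ needs about $1/P$ runs to produce one occurrence. Splitting lowers this cost by placing thresholds on the way to the event and replicating each path that crosses one. The RESTART algorithm of Villén-Altamirano and Villén-Altamirano [12] works in this way. Glasserman, Heidelberger, Shahabuddin, and Zajic [3] showed, for a class of models, that the mean number of paths should stay roughly constant from one threshold to the next.

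Lagnoux [6] studied a model with $N$ initial particles and $M$ thresholds, in which the crossings are independent Bernoulli trials. Minimizing the variance at a given cost led her to a common splitting number $R$ and a common transition probability $P_0=1/R$. Her main result is a confidence bound for the resulting estimator $\hat P$ of $P=P_0^{M+1}$. To state it, put

$$a=\frac{R-1}{2R},\qquad u=e^{\lambda/R^M}-1,\qquad D(u)=1-au\Big(M-1-\frac{a^2u^2}{2}\Big),$$

and define

$$F(\tau)=\sup_{\lambda>0,\ Mau<1}\Big[\lambda\tau-\ln\Big(1+\frac{P_0\,u}{1-Mau}\Big)\Big],\tag{1}$$

$$G(\tau)=\sup_{\lambda<0}\Big[\lambda\tau-\ln\Big(1+\frac{P_0\,u(1+au)}{D(u)}\Big)\Big].\tag{2}$$

The bound [6, Eq. (86)] is

$$\mathbb P\Big(\frac{|\hat P-P|}{P}\ge\alpha\Big)\le 2e^{-N\min\{F(P(1+\alpha)),\,G(P(1-\alpha))\}}.\tag{3}$$

We prove it for all integers $R\ge2$, $M\ge2$, $N\ge1$ and all $\alpha>0$.

*Remark 1.1:* Two conventions implicit in [6] are spelled out here. The supremum in (1) stops at the pole of the fraction. The denominator in (2), written $u_0$ in [6], is that of [6, Eq. (58)] with $n=M$. That estimate is stated there for large $n$, and we obtain it for every $n\ge2$. Our $a$ is her $\alpha_1$.

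The work in proving (3) is to bound from above the iterates $f_n(s)$ of a binomial generating function (g.f.). The argument of [6] has three parts:

- For $s<1$, the sequence $1-f_n(s)$ is enclosed between two auxiliary quadratic recursions. These are estimated by summing reciprocals, and the first estimate is substituted back to obtain a second.
- For $s>1$, the bound rests on a local comparison of third derivatives.
- Since these bounds are stated only near $s=1$, one must also show that the optimal Chernoff parameter lies near zero.

We replace these parts by Lemma 4.1. It compares $f_n$ with a linear fractional function that has a free parameter $c$, under an explicit condition that iteration preserves. Two choices of $c$ give the two tails. The resulting bounds hold on the whole ranges in (1) and (2), so no optimizer has to be located.

Iterating a linear fractional bound is a classical idea: see Seneta [11], Agresti [1], Hwang and Wang [4], and, for recent work, Bürger [2]. Lagnoux uses it in her Propositions 4.2 and 4.4 and in the lower bound of her Proposition 4.1. The related method of summing reciprocals is developed in general form by Kersting [5]. Our contribution is the invariant condition in Lemma 4.1 and the choice of $c$ that recovers the exponent $G$. Later articles extend the model to noninteger splitting numbers [8], unknown transition probabilities [9], and multidimensional thresholds [7]. We know of no earlier simplification of the proof of (3).

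Section 2 fixes the model. Section 3 gives short derivations of the variance and the optimal parameters. The proof of (3) occupies Sections 4.1–4.3 and does not use Section 3. Section 4.4 adds a closed-form bound and treats the remaining estimates on $f_n$ from [6]. Section 5 concludes.

## 2. THE SPLITTING MODEL

Let $A=B_{M+1}\subset B_M\subset\cdots\subset B_1$ be nested events. Put $P_1=\mathbb P(B_1)$ and $P_i=\mathbb P(B_i\mid B_{i-1})$ for $i\ge2$, and assume $0<P_i<1$. Then $P=\mathbb P(A)=P_1\cdots P_{M+1}$.

The algorithm starts with $N$ trials at stage 1. A trial at stage $i$ succeeds with probability $P_i$, independently of the others. Each success at a stage $i\le M$ launches $R_i$ trials at stage $i+1$. If $N_i$ denotes the number of successes at stage $i$, the estimator is

$$\hat P=\frac{N_{M+1}}{NR_1\cdots R_M}=\frac1N\sum_{j=1}^N\hat P_j .\tag{4}$$

Here $\hat P_j$ is the estimator built from the $j$th initial trial alone, so the $\hat P_j$ are independent and identically distributed.

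Let $n_i$ be the mean number of trials at stage $i$. Each of them has mean cost $h(P_i)$, where $h$ is positive on $(0,1)$. The mean total cost $C$ is therefore given by

$$n_1=N,\qquad n_{i+1}=R_iP_in_i,\qquad C=\sum_{i=1}^{M+1}n_ih(P_i).\tag{5}$$

## 3. VARIANCE AND OPTIMIZATION

### 3.1. Computation of the Variance

Put $W_0=1$ and $W_i=N_i/(n_iP_i)$. Given the earlier stages, $N_i$ is binomial with success probability $P_i$. Hence $(W_i)$ is a martingale, and its $i$th increment has second moment $n_iP_i(1-P_i)/(n_iP_i)^2$. Since $W_{M+1}=\hat P/P$, the estimator is unbiased and

$$\operatorname{var}(\hat P)=P^2\sum_{i=1}^{M+1}\frac{1/P_i-1}{n_i}.\tag{6}$$

This is [6, Eq. (20)].

### 3.2. Choice of the Parameters

As in [6], we minimize (6) at fixed cost while allowing $N$ and the $R_i$ to be positive reals. By (5), the $n_i$ are then free positive variables. Write

$$L=-\ln P,\qquad \ell_i=-\ln P_i,\qquad w(\ell)=\sqrt{h(e^{-\ell})(e^\ell-1)}.$$

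**PROPOSITION 3.1:** *Suppose that $w(\ell)/\ell$ attains its minimum on $(0,\infty)$ at $\ell_0$. Suppose also that* (a) *$L/\ell_0$ is an integer, or* (b) *$w$ is convex, or* (c) *$h=1$. Then the variance at cost $C$ is minimized by*

$$P_i=P^{1/(M+1)},\qquad R_i=\frac1{P_i},\qquad N=\frac{C}{(M+1)h(P^{1/(M+1)})},\tag{7}$$

*where $M+1\ge1$ is one of $\lfloor L/\ell_0\rfloor$ and $\lceil L/\ell_0\rceil$.*

PROOF: As in the classical optimal allocation for stratified sampling, the Cauchy–Schwarz inequality gives

$$\frac{C\operatorname{var}(\hat P)}{P^2}\ge\Big(\sum_i w(\ell_i)\Big)^2,$$

with equality when $n_i$ is proportional to $\sqrt{(1/P_i-1)/h(P_i)}$. For equal $P_i$ this means equal $n_i$, which gives (7). It remains to minimize $\sum w(\ell_i)$ subject to $\sum\ell_i=L$.

We always have $\sum w(\ell_i)\ge Lw(\ell_0)/\ell_0$. In case (a), the choice $\ell_i=\ell_0$ attains this bound.

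In case (b), Jensen's inequality allows us to take the $\ell_i$ equal. In case (c), put $q=w(\ell)w(\ell')$. Then

$$\big(w(\ell)+w(\ell')\big)^2=w(\ell+\ell')^2+2q-q^2,\qquad q^2=e^{\ell+\ell'}+1-e^\ell-e^{\ell'}.$$

For fixed $\ell+\ell'$, the number $q$ vanishes only when $\ell\ell'=0$ and is largest only when $\ell=\ell'$. Since $2q-q^2$ is strictly concave, two unequal positive coordinates can be strictly improved by merging them or by equalizing them. Thus, in each dimension, a minimizer on the compact simplex $\{\ell_i\ge0,\ \sum\ell_i=L\}$ has equal nonzero coordinates. Zero coordinates can be deleted because $w(0)=0$.

In cases (b) and (c), we are left to minimize $w(\ell)/\ell$ over the values $\ell=L/(M+1)$. The sublevel sets of this function are intervals. In case (b) this follows from the convexity of $w$, and in case (c) from that of $(w(\ell)/\ell)^2=\sum_{k\ge1}\ell^{k-2}/k!$. The function is therefore nonincreasing before $\ell_0$ and nondecreasing after it, which gives the stated values of $M$. ■

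*Remark 3.1:* For differentiable $h$, the number $y_0=-\ell_0$ solves [6, Eq. (30)]. For $h=1$, we have $\ell_0=2(1-e^{-\ell_0})\approx1.5936$.

The derivation of (7) in [6] assumes uniqueness in a Lagrange equation, which in our notation reads $w'(\ell)=\text{constant}$. If $w'$ is injective, then $w$ is strictly convex or strictly concave. Strict concavity would make $w(\ell)/\ell$ strictly decreasing, so case (b) applies whenever $\ell_0$ exists. For $h=1$, the derivative $w'=(w+1/w)/2$ is not injective, and this is why case (c) is treated separately.

## 4. LAPLACE TRANSFORM AND CONFIDENCE BOUND

### 4.1. The Branching Process

From now on, $R_i=R\ge2$ is an integer and $P_i=P_0=1/R$. A success at one stage produces a $\mathrm{Bin}(R,1/R)$ number of successes at the next. The g.f. $f$ of this law satisfies

$$f(1+u)=\Big(1+\frac uR\Big)^R,\qquad f'(1)=1,\qquad f''(1)=2a.\tag{8}$$

Let $f_n$ be its $n$th iterate, with $f_0(s)=s$. By successive conditioning, $f_n$ is the g.f. of the number of descendants of one success after $n$ stages. An initial trial succeeds with probability $P_0$, so

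$$\psi(\lambda):=\ln\mathbb E\big(e^{\lambda\hat P_1}\big)=\ln\big(1+P_0[f_M(1+u)-1]\big),\qquad u=e^{\lambda/R^M}-1.\tag{9}$$

### 4.2. Upper Bounds for $f_n$

**LEMMA 4.1:** *Let $n\ge0$ be an integer and let $u\ge-1$. If*

$$c\ge a,\qquad c(1+au)\ge a,\qquad ncu<1,\tag{10}$$

*then*

$$f_n(1+u)\le1+\frac{u}{1-ncu}.\tag{11}$$

PROOF: The case $n=0$ is trivial. Let $n=1$. If $u\le0$, Taylor's formula and the bound $f''\le2a$ on $[0,1]$ give

$$f(1+u)\le1+u+au^2.\tag{12}$$

This implies (11), because

$$u-(u+au^2)(1-cu)=u^2\,[c(1+au)-a]\ge0.$$

If $u>0$, we compare with a geometric series, as in the usual proof of Bernstein's inequality. Since $\frac{R-j}{(j+1)R}\le a\le c$ for $j\ge1$,

$$f(1+u)-1=\sum_{k=1}^Ru^k\prod_{j=1}^{k-1}\frac{R-j}{(j+1)R}\le\sum_{k\ge1}c^{k-1}u^k=\frac{u}{1-cu}.$$

For $n\ge2$, put $v=u/(1-cu)$. Then $v\ge u$ and $1-(n-1)cv=(1-ncu)/(1-cu)>0$, so the pair $(n-1,v)$ again satisfies (10). By monotonicity of $f_{n-1}$ and induction,

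$$f_n(1+u)\le f_{n-1}(1+v)\le1+\frac{v}{1-(n-1)cv}=1+\frac{u}{1-ncu}.\qquad■$$

**PROPOSITION 4.1:** *Let $n\ge1$. For $0\le u<1/(na)$,*

$$f_n(1+u)\le1+\frac{u}{1-nau}.\tag{13}$$

*For $-1\le u\le0$ and $x=-au$,*

$$f_n(1+u)\le1+\frac{u(1-x)}{1+(n-1)x(1-x^2)}.\tag{14}$$

PROOF: For (13), take $c=a$ in Lemma 4.1.

For (14), note that $0\le x\le1$, and take $v=u(1-x)\in[-1,0]$ and $c=a(1+x)$. By (12), $f_n(1+u)\le f_{n-1}(1+v)$. Moreover,

$$c(1+av)=a(1+x^3)\ge a,\qquad -cv=x(1-x^2)\ge0.$$

Lemma 4.1 therefore applies to $(n-1,v)$, and it gives (14). ■

### 4.3. The Confidence Bound

**THEOREM 4.1:** *Let $R\ge2$, $M\ge2$, and $N\ge1$ be integers, and let $R_i=R$ and $P_i=1/R$ for all $i$. For every $\alpha>0$,*

$$\mathbb P\big(\hat P\ge P(1+\alpha)\big)\le e^{-NF(P(1+\alpha))},\qquad \mathbb P\big(\hat P\le P(1-\alpha)\big)\le e^{-NG(P(1-\alpha))}.$$

*In particular,* (3) *holds.*

PROOF: By (4) and Markov's inequality applied to $e^{\lambda N\hat P}$, the quantity $e^{-N[\lambda\tau-\psi(\lambda)]}$ bounds $\mathbb P(\hat P\ge\tau)$ for each $\lambda>0$, and bounds $\mathbb P(\hat P\le\tau)$ for each $\lambda<0$.

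For $\lambda>0$ with $Mau<1$, insert (13) into (9). Taking the supremum of the exponent gives $F(\tau)$.

For $\lambda<0$, we have $-1<u<0$. Since $M\ge2$,

$$0<1+(M-1)x(1-x^2)\le1+x\Big(M-1-\frac{x^2}2\Big)=D(u).$$

The numerator in (14) is negative, so $f_M(1+u)-1\le u(1+au)/D(u)$. Inserting this into (9) and taking the supremum gives $G(\tau)$.

Take $\tau=P(1\pm\alpha)$, and add the two bounds to obtain (3). ■

### 4.4. Further Bounds

The proof of (3) is now complete. We next record a bound with no supremum to evaluate. Its lower tail uses the second-moment argument of Maurer [10].

**COROLLARY 4.1:** *Under the assumptions of Theorem 4.1, put $K=M(R-1)+R$. Then*

$$\mathbb P\Big(\frac{|\hat P-P|}{P}\ge\alpha\Big)\le2\exp\Big(-\frac{N\alpha^2}{(2+\alpha)K}\Big).\tag{15}$$

PROOF: Let $W=\hat P_1/P$ and $0<\theta<2/K$. Comparing power series gives $e^{R\theta}-1\le u:=R\theta/(1-R\theta/2)$. The condition $\theta<2/K$ ensures that $Mau<1$. By (9), (13), and $\ln(1+y)\le y$,

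$$\ln\mathbb E(e^{\theta W})\le\frac{P_0u}{1-Mau}=\frac{\theta}{1-K\theta/2}.$$

With $\theta=2\alpha/((2+\alpha)K)$, Markov's inequality bounds the upper tail by $e^{-N\alpha^2/((2+\alpha)K)}$.

By (6), $\mathbb E(W^2)=K$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\ln\mathbb E(e^{-\theta W})\le-\theta+K\theta^2/2$ for all $\theta>0$. The choice $\theta=\alpha/K$ bounds the lower tail by $e^{-N\alpha^2/(2K)}$, which is smaller. ■

*Example 4.1:* Take $R=5$ and $M=12$, so that $P\approx8\times10^{-10}$ and $K=53$. For $\alpha=0.05$ and $N=231{,}000$, the right side of (15) is below $0.01$. With $h=1$, the cost is $13N\approx3\times10^6$. This agrees with the cost obtained numerically from (3) in [6] for $P=10^{-9}$.

*Remark 4.1 (other offspring laws):* For $u\le0$, the proof of Lemma 4.1 stays in $[-1,0]$ and uses only monotonicity and (12). Hence (14) holds for every g.f. with $f'(1)=1$ and $0<f''(1)=2a<\infty$, provided that $x\le1$. Enlarging the denominator as in Theorem 4.1 gives the upper bound of [6, Prop. 4.1] for all these laws and all $n\ge2$. That enlarged-denominator form fails for $n=1$, as the binomial law with $R=2$ shows.

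The other estimates on $f_n$ in [6] play no part in (3), but they also have short proofs. The first is [6, Prop. 4.2], which holds on all of $[0,1]$.

**PROPOSITION 4.2:** *For the binomial g.f.* (8), *$n\ge1$, and $-1\le u\le0$,*

$$f_n(1+u)\ge1+\frac{u}{1-nau}.$$

PROOF: The function $\Delta(u)=u-(1-au)(f(1+u)-1)$ satisfies $\Delta(0)=\Delta'(0)=0$ and

$$\Delta''(u)=2a\Big(a+\frac1R\Big)\,u\,\Big(1+\frac uR\Big)^{R-2}\le0$$

on $[-1,0]$. Thus $\Delta\le0$ there, which is the case $n=1$. The induction of Lemma 4.1, with $c=a$ and the inequalities for $f_n$ reversed, gives the general case. ■

*Remark 4.2:* There remain the lower bound of [6, Prop. 4.1] and the two bounds of [6, Prop. 4.3]. Each compares $f_n(1+u)$, for small $u$ and large $n$, with

$$1+\frac{u}{1-\gamma u}=1+u+\gamma u^2+O(u^3).$$

Here $\gamma<na$ for the lower bounds and $\gamma>na$ for the upper bound. The chain rule gives $f_n''(1)=2na$, so $f_n(1+u)=1+u+nau^2+o(u^2)$. All three bounds follow on a neighborhood of $u=0$ that depends on $n$. This applies to any critical law with finite positive variance, provided that its g.f. is finite beyond 1 when $u>0$.

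## 5. CONCLUSION

Lagnoux's confidence bound follows from Markov's inequality and one linear fractional comparison, used with $c=a$ for the upper tail and $c=a(1-au)$ for the lower tail. The condition for the comparison is preserved by iteration, which removes the auxiliary recursions and the need to localize the Chernoff parameter. The result concerns the idealized model of [6], with independent trials and an integer splitting number equal to $1/P_0$. Noninteger splitting numbers and estimated transition probabilities, studied in [8, 9], are not covered here.
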